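\documentclass[11pt]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PK}{{\rm PK}}
\newcommand{\PKr}{{\rm PK}^{(r)}}
\newcommand{\PD}{{\rm PD}}
\newcommand{\MP}{{\rm MP}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\wt}{\widetilde}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\begin{document}
\title{Identifiability in a Generalised Poisson-Kingman Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The class $\PKr(\rho)$, for which Griffiths, Maller \& Shemehsavar (2024) give a
sampling scheme, is obtained by normalising a negative binomial process with shape
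$r$ and L\'evy density $\rho$ of infinite mass. We find all pairs $(r,\rho)$ which
give the same sampling formula, including the Poisson case $r=\infty$. Unless $\rho$
is stable, the formula determines $r$, and $\rho$ up to scale, and does so
continuously. It is enough to know the mean number of singletons present when each
new allele appears, and one probability for a sample of size three. For finite $r$,
the model is a Poisson-Kingman model tilted by a function of its total mass exactly
when $\rho$ is a generalised gamma density of positive index. In contrast, the
expected allele frequency spectrum need not determine either parameter. For every
$r$ and every $0<\alpha<1$ we construct non-stable densities having exactly the
expected spectrum of $\PD(\alpha,0)$ at all sample sizes.

\medskip
\noindent{\small {\bf Keywords:} negative binomial process; Poisson-Kingman
partition; identifiability; allele frequency spectrum; semistable subordinator.}
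\end{abstract}

\section{Introduction}\label{intro}

Griffiths, Maller \& Shemehsavar (2024) carried the posterior analysis of James,
Lijoi \& Pr\"unster (2009) over from Poisson to negative binomial processes, with a
view to modelling samples of alleles. The class they work with, $\PKr(\rho)$, is due
to Ipsen \& Maller (2017). Its parameters are a L\'evy density $\rho$ and the shape
$r$ of an unobserved gamma variable which multiplies $\rho$. Sometimes $r$ leaves no
trace: a stable $\rho$ gives $\PD(\alpha,0)$ whatever $r$ may be. Since $\rho$ is an
arbitrary function, one may suspect that a change in $r$ can often be offset by a
change in $\rho$. The new class would then overlap substantially with the
Poisson-Kingman class it is meant to generalise. Whether this happens does not seem
to have been asked.

The closest earlier results concern the Poisson case, where the intensity has no
random factor. There the law of the normalised points determines $\rho$ up to scale.
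See Pitman (2003, Section 4.1), who refers to Pitman \& Yor (1992, Lemma 7.5), and
see Catalano \& Lavenant (2023) for the corresponding question about normalised
completely random measures. Lijoi, Pr\"unster \& Walker (2008) solved a related
intersection problem, showing that among normalised subordinators only the
generalised gamma family is of Gibbs type. In genetics, Myers, Fefferman \& Patterson
(2008) showed that an expected frequency spectrum need not determine the history of a
population's size.

Here we settle the question for all $0<r\le\infty$ and all L\'evy densities of
infinite mass. Section \ref{id} shows that the classes for different $r$ meet only in
the laws $\PD(\alpha,0)$, and that elsewhere the parameters can be recovered
continuously from singleton counts. The method is to stop sampling when a new allele
appears, rather than at a fixed sample size. Section \ref{larger} compares
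$\PKr(\rho)$ with two larger families, obtained by tilting the total mass and by
allowing any mixing variable. Section \ref{afs} asks how much can be learnt from the
usual summaries of a sample. Under integrability conditions, either the laws of the
number of alleles or the first two moments of the frequency spectrum identify the
model. The first moments can fail to do so, even in the Poisson case. Proofs are in
the Appendix.

\subsection{The setup}

Let $P_1\ge P_2\ge\cdots>0$ be random weights with sum $1$, and let
$G=\sum_iP_i\delta_{\xi_i}$, where the labels $\xi_i$ are i.i.d.\ from a diffuse
distribution $G_0$, independently of the weights. Given $G$, let $X_1,X_2,\ldots$ be
i.i.d.\ from $G$. We call their distinct values alleles. Among $X_1,\ldots,X_n$ there
are $K_n$ alleles, of which $M_{jn}$ occur exactly $j$ times. The vector
$(M_{1n},\ldots,M_{nn})$ is the {\it allele frequency spectrum}. The exchangeable
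partition probability function (EPPF) is
\[
p(n_1,\ldots,n_k)=\EE\sum_{i_1,\ldots,i_k\ {\rm distinct}}
P_{i_1}^{n_1}\cdots P_{i_k}^{n_k}.
\]
The EPPF and the law of $(P_i)$ determine each other (Kingman (1978)). We write
$x^{[k]}=x(x+1)\cdots(x+k-1)$.

\subsection{The classes $\PK(\rho)$ and $\PKr(\rho)$, and the index function}

Throughout, a {\it L\'evy density} is a measurable $\rho\ge0$ on $(0,\infty)$ with
\begin{equation}\label{levy}
\int_0^\infty\rho(x)\,\rmd x=\infty
\quad\text{and}\quad
\int_0^\infty(1\wedge x)\rho(x)\,\rmd x<\infty .
\end{equation}
Densities equal a.e.\ are identified. A {\it rescaling} of $\rho$ is a density
$c\rho(cx)$ with $c>0$. We call $\rho$ {\it stable} if $\rho(x)=Cx^{-1-\alpha}$ for
some $C>0$ and $0<\alpha<1$.

\begin{definition}
Let $W$ be a positive random variable and $\nu$ a L\'evy density. Given $W$, let
$J_1>J_2>\cdots$ be the points of a Poisson process with intensity $W\nu$. Put
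$T=\sum_iJ_i$ and $P_i=J_i/T$, and denote the law of $(P_i)$ by $\MP(W,\nu)$. With
$\Gamma_r$ a Gamma$(r,1)$ variable,
\[
\PKr(\rho)=\MP(\Gamma_r,\rho),\quad 0<r<\infty,
\qquad
\PK^{(\infty)}(\rho)=\PK(\rho)=\MP(1,\rho).
\]
\end{definition}

To treat all $r$ together we give the mixing variable mean $1$. Thus, for
$\PKr(\rho)$,
\[
W=W_r=\Gamma_r/r,\quad \nu=r\rho\quad(r<\infty);
\qquad
W=W_\infty=1,\quad \nu=\rho\quad(r=\infty).
\]
Besides the stable densities, the examples in Griffiths et al.\ (2024) are
\[
\rho_\theta(x)=\theta x^{-1}e^{-x},\qquad
\rho_G(x)=\frac{\alpha}{\Gamma(1-\alpha)}x^{-1-\alpha}e^{-x},\qquad
\rho_R(x)=\alpha x^{-1-\alpha}{\bf 1}_{\{x\le1\}}.
\]
They give $\PD(0,\theta)=\PK(\rho_\theta)$, $\PD(\alpha,\theta)=
\PK^{(\theta/\alpha)}(\rho_G)$ for $\theta>0$ (Pitman \& Yor (1997)), and
$\PD_\alpha^{(r)}=\PKr(\rho_R)$.

Let $\Phi(v)=\int_0^\infty(1-e^{-vx})\nu(x)\,\rmd x$. By \eqref{levy} this is an
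increasing analytic bijection of $(0,\infty)$. For finite $r$ it is $r(\psi-1)$ in
the notation of Griffiths et al.\ (2024). With $n=n_1+\cdots+n_k$, the EPPF is
\begin{equation}\label{eppf}
p(n_1,\ldots,n_k)=\frac1{\Gamma(n)}\int_0^\infty v^{n-1}\,
\EE\big(W^ke^{-W\Phi(v)}\big)\prod_{i=1}^k|\Phi^{(n_i)}(v)|\,\rmd v;
\end{equation}
see Pitman (2003) for $W=1$ and Griffiths et al.\ (2024, Section 2) for gamma $W$.

\begin{definition}
The {\rm index function} of $\nu$ is
\[
a(y)=\frac{v\Phi'(v)}{\Phi(v)}\quad\text{at}\quad v=\Phi^{-1}(y),\qquad y>0.
\]
\end{definition}

It is continuous, with $0<a<1$, and
\begin{equation}\label{invert}
\Phi^{-1}(y)=\Phi^{-1}(1)\exp\int_1^y\frac{\rmd z}{z\,a(z)}.
\end{equation}
So two L\'evy densities have the same index function exactly when one is a rescaling
of the other, and $a$ is constant exactly when $\nu$ is stable. When two models are
compared, quantities belonging to the second carry a tilde.

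\section{Identifiability of $\PKr(\rho)$}\label{id}

Let $N_k=\min\{n:K_n=k\}$, and let $S_k=M_{1,N_{k+1}-1}$ be the number of singletons
just before the $(k+1)$th allele appears. Let $\gamma_k$ be a Gamma$(k,1)$ variable
independent of $W$. Our starting point is a sampling formula for the stopped sample.

\begin{theorem}\label{stop}
Consider $\MP(W,\nu)$ and $k\ge1$. List the multiplicities of the $k$ alleles among
$X_1,\ldots,X_{N_{k+1}-1}$ in uniformly random order. They have the law of $k$
variables which, given $\gamma_{k+1}/W=y$, are i.i.d.\ with the distribution
$q(y)=(q_j(y))_{j\ge1}$ defined by
\begin{equation}\label{q}
\sum_{j\ge1}q_j(y)z^j=1-\frac{\Phi((1-z)v)}{y},\qquad v=\Phi^{-1}(y).
\end{equation}
In particular $q_1=a$, and
\begin{equation}\label{Sk}
\EE S_k=k\,\EE\,a(\gamma_{k+1}/W),\qquad
\PP(K_{k+1}=k+1)=\EE\big(a(\gamma_{k+1}/W)^k\big).
\end{equation}
\end{theorem}

\begin{remark}
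The proof uses the usual Poisson embedding of species sampling (Pitman (2003)). In
it, the auxiliary variable $V_n$ of Griffiths et al.\ (2024) is the time of the $n$th
observation. For fixed $n$ its law involves $r$ and $\rho$ in a complicated way. But
$\Phi(V_{N_k})\eqd\gamma_k/W$, whose law is free of $\rho$. This is what separates the
two parameters.
\end{remark}

Our main result is the following.

\begin{theorem}\label{main}
Let $0<r,\wt r\le\infty$ and let $\rho,\wt\rho$ be L\'evy densities. The following are
equivalent.
\begin{enumerate}[\rm (a)]
\item $\PKr(\rho)=\PK^{(\wt r)}(\wt\rho)$.
\item The two models give the same values to $\EE S_k$, $k\ge1$, and to $\PP(K_3=3)$.
\item $\wt\rho$ is a rescaling of $\rho$, and either $\wt r=r$ or $\rho$ is stable.
\end{enumerate}
\end{theorem}

Away from the stable laws, the parameters also depend continuously on the model.

\begin{theorem}\label{cont}
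Suppose $\rho$ is not stable and $0<r\le\infty$. For any sequence of models
$\PK^{(r_m)}(\rho_m)$, $0<r_m\le\infty$, the following are equivalent.
\begin{enumerate}[\rm (a)]
\item Their EPPFs converge pointwise to that of $\PKr(\rho)$.
\item Their values of $\EE S_k$, $k\ge1$, and of $\PP(K_3=3)$ converge to those of
$\PKr(\rho)$.
\item $r_m\to r$, and there are $c_m>0$ such that $\Phi_m(c_mv)\to\Phi(v)$ for all
$v>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
(i)\ Let $0<\alpha<1$ and $\theta>0$. By Theorem \ref{main}, the representation
$\PD(\alpha,\theta)=\PK^{(\theta/\alpha)}(\rho_G)$ is unique up to rescaling. By
Theorem \ref{cont}, $\PD(\alpha,\theta)$ is not even a limit of laws $\PK(\rho_m)$.
Hence, for some finite $n$, its partition of a sample of size $n$ is bounded away in
total variation from those of all normalised subordinators. Similarly, a sequence
$\PK^{(r_m)}(\rho_m)$ can approach $\PD(0,\theta)$ only if $r_m\to\infty$.

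\noindent(ii)\ For fixed $\rho$ the laws $\PKr(\rho)$, $r<\infty$, are mutually
absolutely continuous, because the gamma laws are. So one population, however fully
sampled, does not reveal $r$. Independent populations do. Sample each of $L$
populations until $k_L+1$ alleles have appeared, where $k_L\to\infty$. Let $\bar S_k$
be the average of $S_k$ and $\bar e$ the proportion of samples with $K_3=3$. Choose a
model $(\hat r,\hat\rho)$ which comes within $1/L$ of minimising
\[
|\bar e-\PP(K_3=3)|+\sum_{k\le k_L}2^{-k}|\bar S_k-\EE S_k|.
\]
At the true model this tends to $0$ a.s., by the strong law and the bound $S_k\le k$.
So the fitted models satisfy Theorem \ref{cont}(b), and $\hat r\to r$ a.s.\ for every
non-stable $\rho$.
\end{remark}

\section{Comparison with Larger Classes}\label{larger}

Pitman (2003) uses the name Poisson-Kingman for a wider family, in which the law of
the total mass may be changed. We consider absolutely continuous changes. Take a
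Poisson process with intensity $\wt\rho$ and a function $g\ge0$ with $\EE g(T)=1$.
Multiply the law of the process by $g(T)$, and denote the resulting law of $(P_i)$ by
$\PK(\wt\rho;g)$. This family contains $\PD(\alpha,\theta)$, so it might be expected to
absorb much of the negative binomial class.

\begin{theorem}\label{tilt}
Let $r<\infty$. Then $\PKr(\rho)=\PK(\wt\rho;g)$ for some $\wt\rho$ and $g$ if and only
if
\begin{equation}\label{gg}
\rho(x)=Cx^{-1-\alpha}e^{-bx}\quad\text{for some } C>0,\ 0<\alpha<1,\ b\ge0.
\end{equation}
\end{theorem}

In particular, neither $\PD_\alpha^{(r)}$ nor the gamma mixture of Ewens laws
$\PKr(\rho_\theta)$ is of this form for any finite $r$.

A second enlargement allows any mixing variable. Put
\[
H_\nu=\{h>0: h\nu\text{ is a rescaling of }\nu\}
=\{h>0: a(hy)=a(y)\text{ for all }y>0\}.
\]
This is a closed multiplicative subgroup of $(0,\infty)$. It is the whole group when
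$\nu$ is stable. Otherwise it is either $\{1\}$ or the set of integer powers of some
$h>1$, in which case $\nu$ is semistable.

\begin{theorem}\label{mixed}
$\MP(W,\nu)=\MP(\wt W,\wt\nu)$ if and only if, for some $\kappa>0$, $\wt\nu$ is a
rescaling of $\kappa\nu$, and $W$ and $\kappa\wt W$ have the same law in the quotient
group $(0,\infty)/H_\nu$.
\end{theorem}

\begin{remark}
When $H_\nu=\{1\}$, no other mixing law can imitate the gamma law, apart from a
constant factor. For semistable $\nu$, part of the mixing law is lost.
Theorem \ref{main} shows that enough remains to determine $r$.
\end{remark}

\section{The Number of Alleles and the Frequency Spectrum}\label{afs}

Say that a collection of quantities {\it identifies} $\PKr(\rho)$ if every
$\PK^{(\wt r)}(\wt\rho)$, $0<\wt r\le\infty$, giving them the same values equals
$\PKr(\rho)$. No assumption beyond \eqref{levy} is placed on the competing model.

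\begin{theorem}\label{Kn}
Let $0<r\le\infty$, and suppose that $\sum_{n\ge1}\PP(K_n=k)/n<\infty$ for some
$k\ge1$. Then the marginal laws of $K_n$, $n\ge1$, identify $\PKr(\rho)$.
\end{theorem}

\begin{theorem}\label{second}
Let $0<r\le\infty$. Suppose that $\rho$ is stable, or that for all $\sigma$ in some
nonempty open interval $I\subset(0,\infty)$,
\begin{equation}\label{mom}
\int_0^\infty x^\sigma\rho(x)\,\rmd x<\infty
\quad\text{and}\quad \EE\big(W^2T^{-2\sigma}\big)<\infty.
\end{equation}
Then the means and covariances of $(M_{1n},\ldots,M_{nn})$, $n\ge1$, identify
$\PKr(\rho)$.
\end{theorem}

\begin{remark}
(i)\ The proof shows that the sum in Theorem \ref{Kn} is $k^{-1}\EE(1/a(\gamma_k/W))$.
It is finite for stable densities and for $\rho_G$ and $\rho_R$, whose index functions
are bounded away from $0$. For $\rho_\theta$ we have $1/a(y)\asymp1+y$, so it is finite
when $r>1$. Since $\EE\,G(A)^n=\EE\,G_0(A)^{K_n}$, in these cases the one-dimensional
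marginals of $G$ already identify the model.

\noindent(ii)\ We have $\Gamma(2\sigma)\EE(W^2T^{-2\sigma})=\int_0^\infty
v^{2\sigma-1}\EE(W^2e^{-W\Phi(v)})\,\rmd v$. So \eqref{mom} holds for $\rho_G$ and
$\rho_R$ whenever $\alpha<\sigma<\alpha(1+r/2)$.

\noindent(iii)\ We do not know whether the integrability conditions in these two
theorems can be dropped.
\end{remark}

The covariances cannot be omitted from Theorem \ref{second}.

\begin{theorem}\label{fake}
For each $0<\alpha<1$ there is an $\omega_0>0$ with the following property. For every
$\omega\ge\omega_0$ and $0<r\le\infty$ there are $C>0$, $0<\varepsilon<1$ and
$\vartheta\in\mathbb R$ such that, with
\begin{equation}\label{semi}
\rho(x)=Cx^{-1-\alpha}\big(1+\varepsilon\cos(\omega\log x+\vartheta)\big),
\end{equation}
the model $\PKr(\rho)$ has the same expected spectrum as $\PD(\alpha,0)$:
\begin{equation}\label{spec}
\EE M_{jn}=\binom nj\frac{(1-\alpha)^{[j-1]}\,\alpha^{[n-j]}}{(n-1)!},
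\qquad 1\le j\le n<\infty.
\end{equation}
Different pairs $(r,\omega)$ give different laws, and none of them is $\PD(\alpha,0)$.
\end{theorem}

\begin{remark}
Equivalently, a size-biased pick from $(P_i)$ has the generalised arcsine law
Beta$(1-\alpha,\alpha)$. Taking $r=\infty$, this law for a size-biased pick from the
normalised jumps up to time $1$ does not characterise the stable subordinators.
\end{remark}

\section{Appendix: Proofs}

We use the multivariate Mecke formula (Last \& Penrose (2017, Theorem 4.4)) in the
following form. If the $J_i$ are Poisson with intensity $\nu$ and sum $T$, and
$F\ge0$ is measurable, then
\begin{equation}\label{mecke}
\EE\sum_{i_1,\ldots,i_k\ {\rm distinct}}
F\Big(J_{i_1},\ldots,J_{i_k},\,T-\sum_{l=1}^kJ_{i_l}\Big)
=\int\EE F(x_1,\ldots,x_k,T)\prod_{l=1}^k\nu(x_l)\,\rmd x_l.
\end{equation}
We also use two consequences of the beta-gamma algebra. First, for $r<\infty$,
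\begin{equation}\label{beta}
\gamma_k/W_r\eqd rU/(1-U),\qquad U\sim{\rm Beta}(k,r).
\end{equation}
Second, for $r\le\wt r\le\infty$,
\begin{equation}\label{factor}
W_r\eqd B\,W_{\wt r},\qquad B\text{ independent of }W_{\wt r}.
\end{equation}
Here $B=1$ if $r=\wt r$. If $r<\wt r<\infty$, then $B$ is $\wt r/r$ times a
Beta$(r,\wt r-r)$ variable, and if $r<\wt r=\infty$, then $B\eqd W_r$. Whenever
$r<\wt r$, $B$ has a density which is positive on $(0,1)$.

\begin{proof}[Proof of Theorem \ref{stop}]
Given $W$ and $(J_i)$, let allele $i$ be observed at the times of a Poisson process of
rate $J_i$, independently for different $i$. The superposition has rate $T<\infty$.
Its successive labels are i.i.d.\ with probabilities $(P_i)$ and independent of the
observation times, so they may be taken as the sample.

Now condition only on $W=w$. By the marking theorem, the counting paths of the alleles
form a Poisson process with intensity $wQ$, where $Q=\int Q_x\,\nu(x)\,\rmd x$ and
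$Q_x$ is the law of a rate $x$ Poisson process. The set of paths which jump before
time $v$ has $Q$-measure $\Phi(v)$. So the discovery times of the alleles form a
Poisson process with mean function $w\Phi$, independently marked by the paths, and the
$(k+1)$th of them is distributed as $\Phi^{-1}(\gamma_{k+1}/w)$. Given that it equals
$v$, the $k$ earlier paths, in random order, are i.i.d.\ from $Q$ conditioned on a jump
before $v$. Such a path has value $j\ge1$ at time $v$ with probability
\[
\frac1{\Phi(v)}\int_0^\infty e^{-vx}\frac{(vx)^j}{j!}\nu(x)\,\rmd x .
\]
This does not involve $w$, and has generating function \eqref{q}. Thus $S_k$ is a
mixture of Binomial$(k,a(y))$ laws. Since $\{K_{k+1}=k+1\}=\{S_k=k\}$, we get
\eqref{Sk}.
\end{proof}

\begin{lemma}\label{lem}
Let $0<r,\wt r\le\infty$, and let $h$, $a$, $\wt a$ be any bounded continuous functions
on $(0,\infty)$.
\begin{enumerate}[\rm (i)]
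\item If $\EE\,h(\gamma_k/W_r)=0$ for all $k\ge k_0$, then $h=0$.
\item Suppose $\EE\,a(\gamma_k/W_r)=\EE\,\wt a(\gamma_k/W_{\wt r})$ for all $k\ge2$, and
$\EE\,a(\gamma_3/W_r)^2=\EE\,\wt a(\gamma_3/W_{\wt r})^2$. Then $a=\wt a$, and either
$r=\wt r$ or $a$ is constant.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)\ For $r<\infty$, \eqref{beta} shows that the finite signed measure
$h(ru/(1-u))u^{k_0-1}(1-u)^{r-1}\rmd u$ on $(0,1)$ has all moments zero, so it
vanishes. For $r=\infty$, the Laplace transform of $h(y)y^{k_0-1}e^{-y}$ is analytic
in $\{{\rm Re}\,s>-1\}$ and has zero Taylor series at $0$.

(ii)\ By symmetry assume $r\le\wt r$, and take $B$ from \eqref{factor}. Applying (i),
with $\wt r$ in place of $r$, to $h(y)=\wt a(y)-\EE\,a(y/B)$ gives
\[
\wt a(y)=\EE\,a(y/B),\qquad y>0.
\]
If $r=\wt r$ we are done. Otherwise let $Y=\gamma_3/W_{\wt r}$, independent of $B$. The
second assumption reads
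\[
0=\EE\,a(Y/B)^2-\EE\,\wt a(Y)^2=\EE\,{\rm Var}\big(a(Y/B)\,|\,Y\big).
\]
As $Y$ has a positive density, $a(y/B)$ is a.s.\ constant for a.e.\ $y>0$. For each such
$y$, $a$ is constant on $(y,\infty)$. So $a$ is constant and $\wt a=a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (a) implies (b). Under (b), \eqref{Sk} and Lemma \ref{lem}(ii) give $a=\wt a$,
so $\wt\nu$ is a rescaling of $\nu$. If $r=\wt r$ this is (c). If not, $a$ is constant.
Then $\rho$ and $\wt\rho$ are stable with the same index, and are therefore rescalings
of each other. Finally, (c) implies (a), because rescaling does not affect the
normalised points, and for stable $\nu$ every $w\nu$ is a rescaling of $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cont}]
(a)$\Rightarrow$(b).\ The variable $S_k{\bf 1}_{\{K_n>k\}}$ is a function of the
partition of the first $n$ observations, so its expectation converges. This
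expectation differs from $\EE S_k$ by at most $k\PP(K_n\le k)$. Let $m\to\infty$ and
then $n\to\infty$, noting that $K_n\to\infty$ a.s.\ in the limiting model.

(b)$\Rightarrow$(c).\ For any index function, with $y=\Phi(v)$,
\[
\frac{\rmd a}{\rmd\log v}=a-a^2+\frac{v^2\Phi''(v)}{\Phi(v)},
\qquad \frac{\rmd\log y}{\rmd\log v}=a .
\]
Since $t^2e^{-t}\le2(1-e^{-t})$, we have $0\le-v^2\Phi''\le2\Phi$. Hence
$|\rmd(a^2)/\rmd\log y|\le4$. By the Arzel\`a-Ascoli theorem, every subsequence has a
further subsequence along which $r_m\to r_*\in[0,\infty]$ and $a_m\to a_*$ locally
uniformly, where $a_*:(0,\infty)\to[0,1]$ is continuous.

Suppose $r_*=0$. The density of Beta$(k+1,r_m)$ with respect to Beta$(k,r_m)$ is at
most $1+r_m/k$, so their total variation distance is at most $r_m/k$. By \eqref{beta},
\[
\big|\EE\,a_m(\gamma_{k+1}/W_{r_m})-\EE\,a_m(\gamma_k/W_{r_m})\big|\le r_m/k\to0 .
\]
By (b) and \eqref{Sk}, $\EE\,a(\gamma_k/W_r)$ is then the same for all $k\ge2$.
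Lemma \ref{lem}(i) makes $a$ constant, contrary to assumption.

So $r_*>0$, and $W_{r_m}\to W_{r_*}$ in law on $(0,\infty)$. We may pass to the limit in
\eqref{Sk}, and find that $(r,a)$ and $(r_*,a_*)$ satisfy the hypotheses of Lemma
\ref{lem}(ii). Hence $r_*=r$ and $a_*=a$. It follows that $r_m\to r$ and $a_m\to a$
locally uniformly along the whole sequence. With $c_m=\Phi_m^{-1}(1)/\Phi^{-1}(1)$,
\eqref{invert} gives $\Phi_m^{-1}/c_m\to\Phi^{-1}$ pointwise, and (c) follows by
monotonicity.

(c)$\Rightarrow$(a).\ Rescale so that $c_m=1$. Each of $\Phi_m,\Phi_m',\ldots$ is
concave or convex, so pointwise convergence passes successively to all derivatives.
The integrands in \eqref{eppf} therefore converge, and Fatou's lemma gives
$\liminf p_m\ge p$. Since $p_m$ and $p$ both sum to $1$ over the partitions of
$\{1,\ldots,n\}$, we get $p_m\to p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tilt}]
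For $\alpha>0$, the points $W^{-1/\alpha}J_i$ are, given $W=w$, Poisson with intensity
\[
\nu_w(x)=w^{1+1/\alpha}\nu(w^{1/\alpha}x).
\]
Under \eqref{gg}, $\nu_w(x)=rCx^{-1-\alpha}\exp(-bw^{1/\alpha}x)$. The corresponding
Poisson law is the one with intensity $rCx^{-1-\alpha}$, tilted by a multiple of
$\exp(-bw^{1/\alpha}T)$. Averaging over $w$ proves sufficiency.

For necessity, suppose $\PKr(\rho)=\PK(\wt\rho;g)$. Construct both models on one
probability space with the same $(P_i)$, so that their points are $J_i=TP_i$ and
$\wt J_i=\wt TP_i$.

{\it Step 1: the small weights link the two total masses.}
Let $\Lambda(x)=\int_x^\infty\nu$ and $\wt\Lambda(x)=\int_x^\infty\wt\rho$. The strong
law for Poisson processes survives an absolutely continuous change of measure. So,
a.s., as $x\downarrow0$,
\[
W\Lambda(Tx)\sim\#\{i:P_i>x\}\sim\wt\Lambda(\wt Tx).
\]
One outcome for which this holds gives constants $w_0,c_0>0$ with
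$\wt\Lambda(x)\sim w_0\Lambda(c_0x)$. Let $D$ be the set of $c>0$ for which
$\chi(c)=\lim_{x\downarrow0}\Lambda(cx)/\Lambda(x)$ exists in $(0,\infty)$. Then $D$ is
a multiplicative group, $\chi$ is a nonincreasing homomorphism on it, and a.s.
\[
T/(c_0\wt T)\in D\quad\text{and}\quad\chi\big(T/(c_0\wt T)\big)=w_0/W.
\]
Since $W$ has a density, $\chi$ takes uncountably many values. So $D$ is dense, and
$\chi(c)=c^{-\alpha}$ for some $\alpha>0$. Thus $\wt T$ is a constant multiple of
$W^{-1/\alpha}T$. After rescaling $\wt\rho$ and $g$, we have
$\wt J_i=W^{-1/\alpha}J_i$.

{\it Step 2: each $\nu_w$ is an exponential tilt of $\wt\rho$.}
The idea here is familiar from de Finetti-type theorems (Ressel (1985)). Put
$Z=\exp(-\int(1-e^{-x})\nu_W(x)\,\rmd x)$ and $R(s)=\EE(g(s+T_0)e^{-T_0})$, where $T_0$
is the total mass of the untilted Poisson process with intensity $\wt\rho$. For
$F\ge0$, compute the expected sum of
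$F(\wt J_{i_1},\ldots,\wt J_{i_k})\exp(-\wt T+\sum_l\wt J_{i_l})$ over distinct indices.
Applying \eqref{mecke} to the two descriptions of $(\wt J_i)$ gives
\begin{equation}\label{camp}
\EE\Big(Z\int F(x)\prod_{l=1}^k\nu_W(x_l)\,\rmd x_l\Big)
=\int F(x)R(x_1+\cdots+x_k)\prod_{l=1}^k\wt\rho(x_l)\,\rmd x_l .
\end{equation}
Because $W$ has a positive density, $\EE(Z\nu_W(x))>0$ for every $x$. The case $k=1$
therefore shows that $\wt\rho>0$ a.e.

Next take $k=2$ and $F={\bf 1}_{I\times I}$, with $I\subset(0,\infty)$ a compact
interval. The left side of \eqref{camp} is finite, as $Z(\int_I\nu_W)^2$ is bounded. The
right side is at least $\int R\cdot(f*f)$, where $f=(\wt\rho\wedge1){\bf 1}_I$. The
function $f*f$ is continuous, and positive in the interior of $I+I$. Hence $R$ is
locally integrable on $(0,\infty)$.

Put $h_w=\nu_w/\wt\rho$ and $\langle f\rangle=\int fh_W$. For bounded $f_l\ge0$ with
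compact support in $(0,\infty)$, \eqref{camp} gives
\[
\EE\big(Z\langle f_1\rangle\cdots\langle f_k\rangle\big)
=\int R(s)\,(f_1*\cdots*f_k)(s)\,\rmd s<\infty .
\]
Using this with $k=4$, $3$ and $2$, we find
\[
\EE\big(Z(\langle f_1\rangle\langle f_2\rangle-\langle f_1*f_2\rangle)^2\big)=0.
\]
Let $f_1,f_2$ run over indicators of compact intervals with rational endpoints. Then,
for a.e.\ $w$, the function $h_w$ is locally integrable and
$h_w(x+y)=h_w(x)h_w(y)$ for a.e.\ $(x,y)$. It is not a.e.\ zero, and integrating in $y$
shows that it has a continuous version. So $h_w(x)=e^{-b(w)x}$ for some real $b(w)$.

{\it Step 3: solving for $\nu$.}
Let $L(x)=\log(x^{1+\alpha}\nu(x))$. Step 2 says that, for a.e.\ $w$,
$L(w^{1/\alpha}x)=\log(x^{1+\alpha}\wt\rho(x))-b(w)x$ for a.e.\ $x$. Subtracting the
same relation for one fixed $w$ shows that, for a.e.\ $c>0$, there is a $\delta(c)$ with
\[
L(cx)-L(x)=\delta(c)x\quad\text{for a.e. }x.
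\]
Evaluating $L(cc'x)-L(x)$ in two ways gives $\delta(c)(c'-1)=\delta(c')(c-1)$. So
$\delta(c)=-b(c-1)$ for a constant $b$. Then $L(x)+bx$ is invariant under almost every
dilation, and is a.e.\ constant by Fubini's theorem. Thus $\rho(x)=Cx^{-1-\alpha}e^{-bx}$,
and \eqref{levy} forces $\alpha<1$ and $b\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mixed}]
The condition is sufficient, since $\PK(w\nu)$ depends on $w$ only through its class
modulo $H_\nu$.

Conversely, suppose the laws agree, and let $f(q)=q_{j_1}\cdots q_{j_m}$ be a monomial.
By Theorem \ref{stop}, $\EE f(q(\gamma_{k+1}/W))=\EE f(\wt q(\gamma_{k+1}/\wt W))$ for
all $k\ge m$. Apply Lemma \ref{lem}(i), with $r=\infty$, to
$h(x)=\EE f(q(x/W))-\EE f(\wt q(x/\wt W))$, and put $x=1$. Since moments determine a law
on $[0,1]^\N$,
\begin{equation}\label{qlaw}
q(1/W)\eqd\wt q(1/\wt W).
\end{equation}
The ranges of $q$ and $\wt q$ are $\sigma$-compact and both carry this law. So
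$q(y)=\wt q(\wt y)$ for some $y=\Phi(v)$ and $\wt y=\wt\Phi(\wt v)$. By \eqref{q} and
analyticity, $\wt\Phi(\wt vs)=\kappa\Phi(vs)$ for all $s>0$, where $\kappa=\wt y/y$. Thus
$\wt\nu$ is a rescaling of $\kappa\nu$.

We may now replace $(\wt W,\wt\nu)$ by $(\kappa\wt W,\nu)$, so that \eqref{qlaw} becomes
$q(1/W)\eqd q(1/(\kappa\wt W))$. The argument just given shows that $q(y)=q(y')$ implies
$y'/y\in H_\nu$, and the converse follows from \eqref{q}. So $q$ induces a continuous
injection of $(0,\infty)/H_\nu$ into $[0,1]^\N$. Its inverse is Borel measurable, which
completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Kn}]
In the embedding used for Theorem \ref{stop}, let $n(v)$ be the number of observations
up to time $v$. For $0<z\le1$ put $\Delta=W(\Phi(v)-\Phi((1-z)v))$. Given $W$, the
numbers of alleles seen once, twice, and so on are independent Poisson variables. Hence
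\[
\EE\big(z^{n(v)};K_{n(v)}=j\big)=\EE\big(\Delta^je^{-W\Phi(v)}\big)/j!,\qquad j\ge1.
\]
Given $(J_i)$, the count $n(v)$ is Poisson$(vT)$ and independent of the labels. Also
$\int_0^\infty e^{-vT}(vT)^n\,\rmd v/(v\,n!)=1/n$. Therefore
\begin{equation}\label{gf}
\sum_{n\ge1}\frac{z^n}n\PP(K_n=j)
=\frac1{j!}\int_0^\infty\EE\big(\Delta^je^{-W\Phi(v)}\big)\frac{\rmd v}v .
\end{equation}
For $z<1$ and $0\le t\le1$, multiply by $(-t)^{j-k}j!/(j-k)!$ and sum over $j\ge k$. The
sum converges absolutely because $K_n\le n$. So the laws of the $K_n$ determine
\[
\int_0^\infty\EE\big(\Delta^ke^{-t\Delta-W\Phi(v)}\big)\frac{\rmd v}v .
\]
The expression inside the expectation is at most $(W\Phi(v))^ke^{-W\Phi(v)}$. This is
integrable, by the hypothesis and \eqref{gf} with $z=1$. Let $z\uparrow1$ and substitute
$x=W\Phi(v)$. The limit is
\[
\int_0^\infty x^{k-1}e^{-(1+t)x}\lambda(x)\,\rmd x,
\qquad\text{where }\lambda(x)=\EE\big(1/a(x/W)\big).
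\]
By uniqueness of Laplace transforms, the laws of the $K_n$ determine $\lambda$ a.e.

Now let two models have the same laws of $K_n$. Both satisfy the hypothesis, so we may
assume $r\le\wt r$. With $B$ from \eqref{factor}, put $h(y)=\EE(1/a(y/B))$ and
$\wt h=1/\wt a$. Then $\EE h(x/W_{\wt r})=\EE\wt h(x/W_{\wt r})$ for a.e.\ $x$. If
$\wt r=\infty$ this says $h=\wt h$ a.e. If $\wt r<\infty$ it gives
$\EE h(\gamma_j/W_{\wt r})=\EE\wt h(\gamma_j/W_{\wt r})$ for all $j\ge k$, with a finite
value at $j=k$. By \eqref{beta} these are equalities between the moments of two finite
measures on $(0,1)$, and again $h=\wt h$ a.e. By Jensen's inequality,
\[
\wt a(y)=\frac1{\EE(1/a(y/B))}\le\EE\,a(y/B)\quad\text{for a.e. }y.
\]
Averaged over $y=\gamma_2/W_{\wt r}$, both sides give $\PP(K_2=2)$, by \eqref{Sk}. So
equality holds, and $a(y/B)$ is a.s.\ constant, for a.e.\ $y$. As in Lemma
\ref{lem}(ii), $a=\wt a$, and either $r=\wt r$ or $a$ is constant. In either case the
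models coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{second}]
For $n=n_1+n_2$,
\[
\EE\big(M_{n_1,n}(M_{n_2,n}-{\bf 1}_{\{n_1=n_2\}})\big)=\binom n{n_1}p(n_1,n_2).
\]
So a competing model has the same values of $p(n_1,n_2)$.

By \eqref{eppf}, $\Gamma(n_1+n_2)p(n_1,n_2)$ is the inner product of
$v^{n_1}|\Phi^{(n_1)}|$ and $v^{n_2}|\Phi^{(n_2)}|$ with respect to
$\EE(W^2e^{-W\Phi(v)})\,\rmd v/v$. The Cauchy-Schwarz inequality gives
\[
2\,p(1,2)^2\le3\,p(1,1)\,p(2,2).
\]
Equality holds exactly when $v\Phi''/\Phi'$ is constant, that is, when $\rho$ is stable.
Its index is then $p(1,1)$. This settles the stable case.

Assume \eqref{mom}. The numbers $p(n_1,n_2)$ are the moments of the finite measure
$\EE\sum_{i\ne j}P_iP_j\delta_{(P_i,P_j)}$ on $[0,1]^2$. They therefore determine
\[
\EE\sum_{i\ne j}\frac{P_i^{\sigma_1}P_j^{\sigma_2}}{(1-P_i-P_j)^{\sigma_1+\sigma_2}}
={\cal M}(\sigma_1)\,{\cal M}(\sigma_2)\,{\cal N}(\sigma_1+\sigma_2),
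\qquad\sigma_1,\sigma_2\in I.
\]
Here we used \eqref{mecke}, with ${\cal M}(\sigma)=\int x^\sigma\nu(x)\,\rmd x$ and
${\cal N}(\sigma)=\EE(W^2T^{-\sigma})$. The product is finite. The competing model's
factors are positive, so they are finite too.

We now argue as in Kotlarski (1967). The continuous function
$f=\log(\wt{\cal M}/{\cal M})$ on $I$ is such that $f(\sigma_1)+f(\sigma_2)$ depends only
on $\sigma_1+\sigma_2$. So $f$ is affine, and after rescaling $\wt\rho$ it is a constant,
$\log\kappa$ say. Then $\wt{\cal M}=\kappa{\cal M}$ on $I$ and
$\kappa^2\wt{\cal N}={\cal N}$ on $2I$. By uniqueness of Mellin transforms,
$\wt\nu=\kappa\nu$ and $\kappa^2\EE(\wt W^2;\wt T\in\cdot)=\EE(W^2;T\in\cdot)$. Taking
Laplace transforms,
\[
\EE\big((\kappa\wt W)^2e^{-\kappa\wt W\Phi(v)}\big)=\EE\big(W^2e^{-W\Phi(v)}\big),
\qquad v>0.
\]
Hence $\kappa\wt W\eqd W$. Comparing means and variances gives $\kappa=1$ and $\wt r=r$.
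\end{proof}

\begin{proof}[Proof of Theorem \ref{fake}]
Put $\beta=\omega/\alpha$, $z=\alpha+i\omega$ and $\ell(y)=\EE(We^{-yW})$. We look for
a Laplace exponent
\begin{equation}\label{ansatz}
\Phi(v)=v^\alpha+2\,{\rm Re}(\zeta v^z),\qquad\zeta\in\mathbb C,\quad 0<|\zeta|\le1/4,
\end{equation}
for which $\int_0^\infty v^{z-1}\ell(\Phi(v))\,\rmd v=0$. Substituting $y=v^\alpha$, we
need a nonzero root of
\[
F(\zeta)=\int_0^\infty y^{i\beta}\,
\ell\big(y(1+\zeta y^{i\beta}+\bar\zeta y^{-i\beta})\big)\,\rmd y .
\]
The integrand is dominated by $\ell(y/2)$, so $F$ is continuous on $|\zeta|\le1/4$.

{\it Step 1: existence of a root.}
Since $\ell''$ is positive and decreasing, for real $|t|\le1/2$ we have
\[
|\ell(y(1+t))-\ell(y)-ty\ell'(y)|\le\tfrac12t^2y^2\ell''(y/2).
\]
Also $\int_0^\infty y\ell'(y)\,\rmd y=-1$ and $\int_0^\infty y^2\ell''(y/2)\,\rmd y=16$.
Therefore
\[
F(\zeta)=A_0+A_1\zeta-\bar\zeta+E(\zeta),\qquad|E(\zeta)|\le32|\zeta|^2,
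\]
where
\begin{align*}
A_0&=\int_0^\infty y^{i\beta}\ell(y)\,\rmd y=\Gamma(1+i\beta)\,\EE W^{-i\beta},\\
A_1&=\int_0^\infty y^{1+2i\beta}\ell'(y)\,\rmd y=-\Gamma(2+2i\beta)\,\EE W^{-2i\beta}.
\end{align*}
The factor $\EE W^{-i\beta}$ is $r^{i\beta}\Gamma(r-i\beta)/\Gamma(r)$ for finite $r$ and
$1$ for $r=\infty$. So $A_0\ne0$. For large $\beta$, uniformly in $r$, we have
$2|A_1|+128|A_0|\le1$. Then the continuous map
\[
\zeta\mapsto\zeta+\overline{F(\zeta)}=\overline{A_0+A_1\zeta+E(\zeta)}
\]
sends the disc $|\zeta|\le2|A_0|$ into itself. By Brouwer's theorem it has a fixed point
$\zeta$. This is a root of $F$, and it is nonzero because $F(0)=A_0\ne0$.

{\it Step 2: positivity of the L\'evy density.}
For $0<{\rm Re}\,z<1$ we have
$\Gamma(1-z)v^z=z\int_0^\infty(1-e^{-vx})x^{-1-z}\,\rmd x$. So \eqref{ansatz} corresponds
to
\[
\nu(x)=x^{-1-\alpha}\Big(\frac{\alpha}{\Gamma(1-\alpha)}
+2\,{\rm Re}\Big(\frac{\zeta z}{\Gamma(1-z)}x^{-i\omega}\Big)\Big).
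\]
By Stirling's formula, as $\beta\to\infty$,
\[
0<\Big|\frac{\zeta z}{\Gamma(1-z)}\Big|
\le\frac{2\,|z|\,|\Gamma(1+i\beta)|}{|\Gamma(1-\alpha-i\alpha\beta)|}
=O\big(\beta^{1+\alpha}e^{-\pi(1-\alpha)\beta/2}\big).
\]
The bound is free of $r$ and tends to $0$ because $\alpha<1$. So for
$\omega\ge\omega_0(\alpha)$, $\nu$ is a L\'evy density, and the corresponding $\rho$ has
the form \eqref{semi} with $0<\varepsilon<1$.

{\it Step 3: the spectrum.}
From \eqref{ansatz},
\[
v^n|\Phi^{(n)}(v)|=\alpha(1-\alpha)^{[n-1]}v^\alpha
+2\,{\rm Re}\big(\zeta z(1-z)^{[n-1]}v^z\big).
\]
Insert this in \eqref{eppf} with $k=1$. The second term integrates to zero for every
$n$, because $F(\zeta)=0$. Hence
\[
p(n)=\frac{(1-\alpha)^{[n-1]}}{(n-1)!}\int_0^\infty\alpha v^{\alpha-1}\ell(\Phi(v))\,\rmd v .
\]
The integral equals $1$, since $p(1)=1$. So the probability measure
$\EE\sum_iP_i\delta_{P_i}$ has the moments of Beta$(1-\alpha,\alpha)$, and is that law.
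Now $\EE M_{jn}=\binom nj\EE\sum_iP_i^j(1-P_i)^{n-j}$ gives \eqref{spec}. Finally, the
densities \eqref{semi} are not stable, and rescaling does not change $\omega$. The last
assertion therefore follows from Theorem \ref{main}.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Catalano, M. \& Lavenant, H. (2023). Merging rate of opinions via optimal
transport on random measures. arXiv:2305.06116.
\item Griffiths, R.C., Maller, R.A. \& Shemehsavar, S. (2024). A Gibbs sampling scheme
for a generalised Poisson-Kingman class. arXiv:2402.11563.
\item Ipsen, Y.F. \& Maller, R.A. (2017). Negative binomial construction of random
discrete distributions on the infinite simplex. {\it Theory Stoch. Process.} 22, 34--46.
\item James, L.F., Lijoi, A. \& Pr\"unster, I. (2009). Posterior analysis for normalized
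random measures with independent increments. {\it Scand. J. Statist.} 36, 76--97.
\item Kingman, J.F.C. (1978). The representation of partition structures.
{\it J. London Math. Soc.} 18, 374--380.
\item Kotlarski, I. (1967). On characterizing the gamma and the normal distribution.
{\it Pacific J. Math.} 20, 69--76.
\item Last, G. \& Penrose, M. (2017). {\it Lectures on the Poisson Process}. Cambridge
University Press.
\item Lijoi, A., Pr\"unster, I. \& Walker, S.G. (2008). Investigating nonparametric
priors with Gibbs structure. {\it Statist. Sinica} 18, 1653--1668.
\item Myers, S., Fefferman, C. \& Patterson, N. (2008). Can one learn history from the
allelic spectrum? {\it Theor. Popul. Biol.} 73, 342--348.
\item Pitman, J. (2003). Poisson-Kingman partitions. In {\it Science and Statistics: A
Festschrift for Terry Speed}, IMS Lecture Notes Monogr. Ser. 40, 1--34.
\item Pitman, J. \& Yor, M. (1992). Arcsine laws and interval partitions derived from a
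stable subordinator. {\it Proc. London Math. Soc.} 65, 326--356.
\item Pitman, J. \& Yor, M. (1997). The two-parameter Poisson-Dirichlet distribution
derived from a stable subordinator. {\it Ann. Probab.} 25, 855--900.
\item Ressel, P. (1985). De Finetti-type theorems: an analytical approach.
{\it Ann. Probab.} 13, 898--922.
\end{list}}

\end{document}
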